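# One More Expert: Learnability with Restricted Recall Depends on the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online learning in which each decision may depend only on a prescribed set of earlier rewards, such as a sliding window or a sparse attention mask. With a window, the number $K$ of experts affects the optimal regret only through a factor $\sqrt{\log K}$. We show that for general recall patterns it can decide whether learning is possible. For every $K\ge2$, there are patterns on which the per-round regret tends to zero with $K$ experts and stays above a constant with $K+1$ experts. We then determine exactly which online linear problems follow from the $K$-expert problem. Learnability with $K$ experts implies learnability over a compact convex set $Q$, for all recall patterns, if and only if $Q$ is a limit of Minkowski sums of polytopes with at most $K$ vertices. For two experts these sets are the zonoids.

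## 1. Introduction

Prediction with two experts is the basic problem of online learning. A learner who can solve it can handle any finite number of experts, by placing copies of the algorithm on a binary tree. Discretization then covers every bounded finite-dimensional decision set. The choice of problem changes the rate of learning, but not its possibility.

The same is true with bounded recall. Schneider and Vodrahalli (2024) consider learners who see only the last $M$ rewards. They show that the optimal per-round regret has order $\sqrt{(\log K)/M}$, and they expect their results to extend to other full-information problems. One of their motivations is to understand sequence models as online learners.

The context of a sequence model need not be a full window. In general it is described by a *recall graph*, which lists the earlier rewards available to each decision. One would like to know which recall graphs permit no-regret learning. We show that this question has a different answer for every number of experts.

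- **Each additional expert matters.** For every $K\ge2$ there is $c_K>0$ with the following property. For every $\epsilon>0$, some recall graph admits per-round regret $\epsilon$ with $K$ experts, yet forces per-round regret $c_K$ with $K+1$ experts. In particular, no problem with finitely many actions is complete for online learning with restricted recall.

- **The consequences of $K$-expert learnability can be classified.** Call a limit of Minkowski sums of polytopes with at most $K$ vertices a *$K$-polyoid*. If $Q$ is a $K$-polyoid, then on every graph the regret over $Q$ is at most a constant times the regret with $K$ experts (Theorem 3.1). For every other $Q$, the first regret can stay above a constant while the second tends to zero (Theorem 4.1).

The second statement is the main work, and it implies the first bullet. Our graphs hide many possible reward sequences. In each of them, certain rounds see misleading evidence, on which any low-regret learner must act. Other rounds see useful evidence. The useful rounds can repay the resulting loss in every problem with $K$ actions, but not in the problem $Q$.

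The difficulty is that the $K$-expert learner must succeed on *all* reward sequences, including arbitrary combinations of the hidden ones. We give a nonlinear repayment rule that can be composed across arbitrarily many hidden sequences, and we evaluate the composition from boundedly many observations.

**Related work.** Recall graphs are the acyclic *temporal feedback graphs* of Gatmiry and Schneider (2024). Their regret bound is a graph parameter times $\sqrt{\log K}$, and its dependence on the graph is optimal for transitive graphs. A recent preprint (arXiv:2612.33697) shows that reversing the edges of a graph can change learnability. That result varies the graph, whereas we fix the graph and vary the problem. We know of no earlier example in this model in which learnability depends on the number of experts. Appendix A discusses other work and credits the techniques we borrow.

## 2. Model and Preliminaries

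A *recall graph* $G$ on $T$ rounds specifies a set $N(t)\subseteq\{1,\dots,t-1\}$ for each round $t$. The learner knows $G$ and has a nonempty compact convex decision set $Q\subset\mathbb R^d$. An oblivious adversary fixes rewards $r_1,\dots,r_T\in[-1,1]^d$. The action $a_t\in Q$ may be any function of $t$ and $(r_s)_{s\in N(t)}$. Randomization does not help, since a random action can be replaced by its mean.

Write $h_Q(r)=\max_{a\in Q}\langle a,r\rangle$, and let $|\cdot|$ be the Euclidean norm.

**Definition 2.1 (Per-round regret).** The minimax regret of $Q$ on $G$ is
$$
\mathrm{Reg}_Q(G)=\inf_{\text{learner}}\ \sup_{r}\ \frac1T\Big(h_Q\Big(\sum_t r_t\Big)-\sum_t\langle a_t,r_t\rangle\Big).
$$
We write $\mathrm{Reg}_K(G)$ when $Q$ is the simplex $\Delta_K$ of distributions over $K$ experts.

### 2.1 Polyoids

**Definition 2.2 (Hug and Reichert, 2023).** A *$K$-tope* is the convex hull of at most $K$ points. A *$K$-polyoid* is a Hausdorff limit of finite Minkowski sums of $K$-topes. The $2$-polyoids are called *zonoids*.

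**Lemma 2.3.** *The simplex $\Delta_{K+1}$ is not a $K$-polyoid.*

*Proof.* For compact convex $P\subset\mathbb R^{K+1}$ and $B\subseteq[K+1]$, let
$$
g_B(P)=\min_{x\in P}\sum_{j\in B}\Big(x_j-\min_{y\in P}y_j\Big).
$$
If $P$ is a $K$-tope, two of the $K+1$ sets $[K+1]\setminus\{k\}$ share a minimizing vertex. These two sets cover $[K+1]$, and all summands are nonnegative. Hence
$$
g_{[K+1]}(P)\le\sum_k g_{[K+1]\setminus\{k\}}(P).
$$
Each $g_B$ is continuous and Minkowski additive, so this holds for all $K$-polyoids. For $\Delta_{K+1}$ the left side is $1$ and the right side is $0$. ∎

## 3. Benchmarks for learning on a recall graph

We begin with two reductions. Let $\mathrm{wd}(Q)=\sum_{k=1}^d\big(h_Q(e_k)+h_Q(-e_k)\big)$.

**Theorem 3.1.** *If $Q$ is a $K$-polyoid, then $\mathrm{Reg}_Q(G)\le\mathrm{wd}(Q)\,\mathrm{Reg}_K(G)$ for every $G$.*

*Proof.* If $Q$ is a $K$-tope, translate one vertex to the origin and treat the vertices as experts. Their rewards have magnitude at most $\mathrm{wd}(Q)$, which gives the bound. For a Minkowski sum, add the actions of the learners for the summands. Regrets and widths both add. Finally, both sides are continuous in $Q$, since actions can be projected onto a nearby set. ∎

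The tree reduction from the introduction requires more recall. Let $G^{(j)}$ allow each round to see all rounds that it can reach in at most $j$ steps of $G$.

**Theorem 3.2.** $\mathrm{Reg}_{2^j}(G^{(j)})\le j\,\mathrm{Reg}_2(G)$.

*Proof.* Split the experts into halves, apply induction to each, and combine the two learners with a two-expert algorithm for $G$. Their rewards at any $s\in N(t)$ are determined by the rounds within $j$ steps of $t$. ∎

On transitive graphs $G^{(j)}=G$, so learnability does not depend on the number of experts. We now show that on general graphs nothing beyond Theorem 3.1 is possible.

## 4. All other decision sets can have high regret

**Theorem 4.1.** *Let $K\ge2$, and suppose that $Q$ is not a $K$-polyoid. There is $c>0$ such that, for every $\epsilon>0$, some recall graph $G$ satisfies*
$$
\mathrm{Reg}_K(G)\le\epsilon\qquad\text{and}\qquad\mathrm{Reg}_Q(G)\ge c .
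$$
*In particular, this holds for $Q=\Delta_{K+1}$.*

For example, cubes and Euclidean balls are zonoids, while a polytope with a triangular face is not (Bolker, 1969). Two-expert learnability therefore implies learnability over the $\ell_2$ and $\ell_\infty$ balls of $\mathbb R^3$, but not over the $\ell_1$ ball.

*Remark.* Concatenating disjoint copies of $G$ preserves minimax regret. The learner can restart in each copy. Conversely, the adversary can repeat one sequence, and the learner's rules can then be averaged over the copies. The separation thus holds over arbitrarily long horizons, with a periodic mask inside a fixed window.

This section constructs the graph and proves the lower bound. Section 5 proves the upper bound. Throughout, $K$ and $Q$ are fixed, and constants may depend on them.

**Lemma 4.2.** *There are vectors $\xi_1,\dots,\xi_p,c_1,\dots,c_q\in[-1,1]^d$ with $\sum_j\xi_j=\sum_oc_o=0$ such that:*

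1. *The gap $\Gamma=\sum_oh_Q(c_o)-\sum_jh_Q(\xi_j)$ is positive.*
2. *For any vertices $A_1,\dots,A_q$ of $\Delta_K$, there are points $a_1,\dots,a_p$ in their convex hull with $\sum_ja_j\xi_j^\top=\sum_oA_oc_o^\top$.*

*Proof.* There is a finite set $E\subset\mathbb R^d$ such that $h_Q|_E$ lies outside the closed convex cone generated by the functions $h_P|_E$, with $P$ a $K$-tope. Otherwise, take finite sets containing all $\pm e_k$ and increasing to a dense set. They would give uniformly bounded sums of $K$-topes whose support functions converge to $h_Q$ on a dense set. These sums would converge to $Q$.

Separation gives weights $\lambda_v$ with $\sum_{v\in E}\lambda_vh_P(v)\ge0$ for all $K$-topes $P$, and $\sum_v\lambda_vh_Q(v)<0$. Let the $\xi_j$ be the vectors $|\lambda_v|v$ with $\lambda_v>0$, and let the $c_o$ be those with $\lambda_v<0$. Taking $P$ to be an arbitrary point shows that the two lists have the same sum. Append the negative of this sum to both lists, and rescale. This gives part 1.

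For part 2, let $B$ be the set of experts used by the $A_o$. The matrices $\sum_ja_j\xi_j^\top$, with all $a_j\in\Delta_K$ supported on $B$, form a compact convex set. Its support function at a matrix $W$ with rows $v_k$ is
$$
\sum_j\max_{k\in B}\langle v_k,\xi_j\rangle\ \ge\ \sum_o\max_{k\in B}\langle v_k,c_o\rangle\ \ge\ \Big\langle W,\sum_oA_oc_o^\top\Big\rangle .
$$
The set therefore contains $\sum_oA_oc_o^\top$. ∎

### 4.1 One coordinate

We choose a small constant $\beta>0$ and then a much smaller constant $\gamma>0$. Neither depends on $\epsilon$. We require $\beta\,\mathrm{wd}(Q)\le\Gamma/2$.

**States.** Define a finite set $\mathcal S$, a distribution $\pi$ on it, and maps $b,u:\mathcal S\to\mathbb R^d$ as follows. The vector $b$ will be proportional to the mean reward.

| State | $\pi$ | $b$ | $u$ |
|---|---|---|---|
| decoy $o\in[q]$ | $\beta$ | $-c_o$ | $c_o$ |
| informative $j\in[p]$ | $\beta$ | $\xi_j$ | $0$ |
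| axis $\pm k$, $k\in[d]$ | $\beta^2$ | $\pm e_k$ | $\pm\lambda e_k$ |
| blank | the remainder | $0$ | $0$ |

Both $b$ and $u$ have mean zero. Given $\beta$, take $\lambda$ large enough that
$$
V=\mathbb E_\pi[ub^\top]=2\lambda\beta^2I-\beta\sum_oc_oc_o^\top
$$
is positive definite.

Call a function on $\mathcal S$ *public* if it is an affine function of $b$. Let $D=|\mathcal S|-1$. Let $\psi_1,\dots,\psi_d$ be the components of $V^{-1}u$. Let $\psi_{d+1},\dots,\psi_D$ be a basis for the orthogonal complement of the public functions in $L^2(\pi)$. Since $\mathbb E_\pi[\psi_kb]=e_k$ for $k\le d$, these $D$ functions form a basis of the mean-zero functions. Define
$$
P_z(x)=\pi(x)\Big(1+\kappa\sum_{k=1}^Dz_k\psi_k(x)\Big),
$$
where $\kappa>0$ is small enough that $P_z$ is strictly positive for all $z\in[-10,10]^D$. We call $z_1,\dots,z_d$ the *public variables* and the others *private*. Then
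$$
\mathbb E_{P_z}[b]=\kappa(z_1,\dots,z_d). \tag{1}
$$

**Labels.** Each label $\ell$ in a finite set $\mathcal L$ has a value $y(\ell)\in\mathbb R^d$. For every nonblank state $x$ there are two labels $(x,\pm)$, with values $\pm\gamma u(x)$. There are $2d$ further labels, with values $\pm v_1,\dots,\pm v_d$.

In the *real coupling*, a state $X\sim\pi$ emits a label $L$. A nonblank state $x$ emits $(x,+)$, and the blank state emits a uniform label. Let $\mu$ be the law of $L$ and put $Y=y(L)$. For small $\beta$, every label has probability at least $1/(2|\mathcal L|)$. Also $\mathbb EY=0$.

Choose the $v_k$ so that $\mathbb E[YY^\top]=\gamma V$. This is possible for small $\gamma$, with $|v_k|=O(\sqrt\gamma)$, because the other labels contribute $O(\gamma^2)$. Put $z(\ell)=(y(\ell)/\kappa,0)\in\mathbb R^D$. We take $\gamma$ small enough that
$$
\|z(\ell)\|_1\le\tfrac14,\qquad\|y(\ell)\|_\infty\le2\beta^2\qquad\text{for all }\ell. \tag{2}
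$$

In the *ideal coupling*, we draw $L\sim\mu$ and then $X\sim P_{z(L)}$. Here the label is a correct forecast of the state. The two couplings have the same marginals, and in both
$$
\mathbb E[Y\mid X]=\gamma u(X). \tag{3}
$$
Indeed, in the ideal coupling the left side equals $\mathbb E[YY^\top]V^{-1}u(X)$.

There is also $\rho<1$ such that, in both couplings,
$$
\|\mathbb E[g(X)\mid L]\|_2\le\rho\|g\|_2\qquad\text{whenever }\mathbb E_\pi g=0. \tag{4}
$$
To see this, note that equality of the two norms would make $g(X)$ a function of $L$. Every label can occur with the blank state, so $g$ would be constant. Compactness now gives (4).

**Rules.** For a rule $A:\mathcal L\to\Delta_K$, let
$$
\mathsf BA(x)=\mathbb E_{\rm ideal}[A(L)\mid X=x].
$$
Playing $\mathsf BA(X)$ earns what $A$ would earn from correct forecasts. Our learner may be unable to do this at a decoy, where it has to trust the label. The next lemma shows that the other states can make up the difference.

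**Lemma 4.3.** *For sufficiently small $\beta$, there is a map $\Lambda$ from rules $A:\mathcal L\to\Delta_K$ to rules $\Lambda A:\mathcal S\to\Delta_K$ such that:*

1. *$\Lambda A(o)=A(o,+)$ for every decoy $o$.*
2. *$\mathbb E_\pi\langle\Lambda A,g\rangle=\mathbb E_\pi\langle\mathsf BA,g\rangle$ for every public $g:\mathcal S\to\mathbb R^K$.*
3. *$\Lambda$ fixes constant rules, and $\|\Lambda A-\Lambda A'\|_{L^2(\pi)}\le\|A-A'\|_{L^2(\mu)}$.*

*Proof.* See Appendix B.1. ∎

### 4.2 The graph

Let $\mathcal I$ consist of $n$ *genuine* coordinates and, for each decoy $o$, $n$ coordinates of *kind $o$*. Let $\nu$ be the product measure on $\mathcal S^{\mathcal I}$ with marginal $\pi$ on genuine coordinates and $P_{z(o,+)}$ on coordinates of kind $o$.

Given a string $X\in\mathcal S^{\mathcal I}$, each coordinate independently receives a *tag*, consisting of a state and a label $L_i$. A genuine coordinate receives $(X_i,L_i)$, with $L_i$ drawn from the real coupling. A coordinate of kind $o$ always receives $(o,(o,+))$.

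**Definition 4.4 (Probe).** A *probe* is a randomized map from tags to lists of points in $[-3,3]^D$, all lists having the same length. To run it on $X$, draw the tags and apply the map independently at each coordinate. Then replace each point $z$ by an independent sample from $P_z$. At coordinates that are not genuine, the private variables are set to zero before sampling. The result is a list of *query strings* in $\mathcal S^{\mathcal I}$.

Fix a probe and integers $w,U,n,N$. The graph has $w^w$ consecutive layers. In each layer, every string $x$ is the *type* of $\lceil N\nu(x)\rceil$ rounds. Each round $t$ independently performs the following *trial* $U$ times.

1. Choose $j$ uniformly from $\{0,\dots,w-1\}$, and divide the layers into consecutive blocks of length $w^j$.
2. Run the probe on the type of $t$.
3. For each query string, add to $N(t)$ a uniformly random round of that type from the block preceding that of $t$. Skip this step in the first block.

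**Lemma 4.5.** *There is $c>0$, depending only on $K$ and $Q$, with the following property. For any probe, $w$ and $U$, if $n$ and then $N$ are sufficiently large, then $\mathrm{Reg}_Q(G)\ge c$ with probability at least $3/4$.*

*Proof.* The adversary chooses a *scenario*, which is either $0$ or a decoy $o$. Scenario $0$ has weight $1$, and each decoy has weight $\beta/\gamma$. It then chooses a uniform coordinate $i$, which is genuine in scenario $0$ and of kind $o$ in scenario $o$. Independently in each round of type $x$, it sets
$$
r_t=\pm e_k\quad\text{with probability}\quad\frac{1\pm b_k(x_i)}{2d}.
$$
The mean reward is $b(x_i)/d$.

The *column* of $i$ at round $t$ lists the $i$-th symbols of the type of $t$ and of all its query strings. Its length does not depend on $n$ or $N$. For a type drawn from $\nu$, the $n$ columns belonging to each scenario are independent and identically distributed.

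Suppose first that, at round $t$, the empirical law of these columns equals their true law in every scenario, and that the queried rounds are distinct. By (1), the law of the observed rewards depends only on the public variables of the probe's points. It is therefore the same in these two situations:

- scenario $0$, conditioned on $x_i=o$;
- scenario $o$, in which the observations are also independent of $x_i$.

Let $\bar a_o\in Q$ be the learner's mean action at round $t$ under this law. In scenario $o$ the mean reward is $\gamma c_o/d$. The expected regret in this round, against a maximizer of $\langle\cdot,c_o\rangle$, is
$$
\frac\gamma d\big(h_Q(c_o)-\langle\bar a_o,c_o\rangle\big).
$$
In scenario $0$ every fixed action earns zero in expectation. Even if the learner plays optimally at all other states, its expected regret is at least
$$
\frac\beta d\Big(\sum_o\langle\bar a_o,c_o\rangle-\sum_jh_Q(\xi_j)-\beta\,\mathrm{wd}(Q)\Big).
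$$
The actions $\bar a_o$ cancel in the weighted average, which is at least
$$
2c:=\frac{\beta\Gamma}{2d(1+q\beta/\gamma)}.
$$

In general, let $\delta_t$ be the largest total variation distance, over scenarios, between the empirical and true column laws at $t$. Set $\delta_t=1$ if $t$ queries some round twice. For every learner, the bound above changes by $O(\delta_t)$. The average of $\mathbb E\delta_t$ over $t$ is arbitrarily small when $n$ and then $N$ are large. Markov's inequality finishes the proof. ∎

## 5. A low-regret algorithm for $K$ experts

We first consider a problem without time. Fix $f:\mathcal S^{\mathcal I}\to\mathbb R^K$ with $|f|\le1$, and draw $X\sim\nu$. We want to use the values of $f$ on the query strings to earn nearly $\max_k\mathbb Ef_k$ against $f(X)$. All bounds will be uniform in $n$ and $f$. Assume $\epsilon<1/2$.

### 5.1 Local influences

For $z=(z_i)_{i\in\mathcal I}$ with $z_i\in\mathbb R^D$, let $F(z)$ be the mean of $f$ on a string sampled from these points as in Definition 4.4. The polynomial $F$ is affine in each $z_i$. Write $\partial_\alpha F$ for its derivative with respect to a set $\alpha$ of scalar variables. If $\sigma$ is an array of independent uniform signs and $\|z\|_\infty\le3$, then
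$$
\sum_\alpha49^{|\alpha|}|\partial_\alpha F(z)|^2=\mathbb E|F(z+7\sigma)|^2\le1. \tag{5}
$$

The *local influence* $I_i(z)$ is the sum of $|\partial_\alpha F(z)|^2$ over the sets $\alpha$ containing a variable of coordinate $i$. The *private influence* $J_i(z)$ is the same sum over the sets containing a private variable of $i$. Neither depends on $z_i$. We have $J_i\le I_i$ and $\sum_iI_i(z)\le1$. Moreover, $J_i=0$ unless $i$ is genuine. A positive private influence thus certifies that the state in the tag is the true state.

Let $Z=(z(L_i))_i$ and $\bar z=\mathbb EZ$. Define the *global influences* $\bar I_i$ and $\bar J_i$ by summing $20^{|\alpha|}|\partial_\alpha F(\bar z)|^2$ over the same two families of sets. By (5), $\sum_i\bar I_i\le1$.

**Lemma 5.1.** *We have $\mathbb E[I_i(Z)^3]\le\bar I_i^{\,3}$ and, if $\bar I_i>0$, $\mathbb E[I_i(Z)^{-1}]\le\bar I_i^{-10}$. The same holds for $J_i$ and $\bar J_i$.*

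*Proof.* See Appendix B.2. ∎

### 5.2 Repairing the influential coordinates

For a label vector $\ell$, let $A(\ell)\in\Delta_K$ give expert $k$ weight proportional to $\exp(F_k(z(\ell))/\epsilon)$. If all genuine coordinates used the ideal coupling, this rule would earn
$$
\mathbb E\langle A(L),F(Z)\rangle\ \ge\ \mathbb E\max_kF_k(Z)-\epsilon\ln K\ \ge\ \max_k\mathbb Ef_k-\epsilon\ln K. \tag{6}
$$
The following algorithm corrects $A$ for the real coupling. For now it has access to $F$ and to the tags.

> **Algorithm 1.** Repair$(\ell,j)$
>
> **Require:** an ordering of $\mathcal I$ and a threshold $\tau$.
>
> 1. Find the largest $i\le j$ with $I_i(z(\ell))\ge\tau$. If there is none, return $A(\ell)$.
> 2. For each label $\ell'$, let $C(\ell')$ be the result of Repair on $\ell$ with $\ell_i$ replaced by $\ell'$, and with bound $i-1$.
> 3. Let $x$ be the state in the tag of $i$. Return $\mathsf BC(x)$ if $J_i(z(\ell))\ge\tau$, and $\Lambda C(x)$ otherwise.

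**Lemma 5.2.** *Let $S=\lceil\epsilon^{-4}\rceil$. There are numbers $\theta_1>\dots>\theta_{S+1}>0$, independent of $n$ and $f$, with the following property. Draw $s$ uniformly from $[S]$ and $\tau$ uniformly from $[\theta_s^{20},2\theta_s^{20}]$. For every ordering, the output $a$ of* Repair$(L,|\mathcal I|)$ *satisfies*
$$
\mathbb E\langle a,f(X)\rangle\ge\max_k\mathbb Ef_k-O(\epsilon).
$$

*Proof.* Take $\theta_1=\epsilon$, and take each $\theta_{s+1}\le\epsilon^6$ sufficiently small in terms of $\theta_s$ and $\epsilon$. Call $i$ *borderline* if $\bar I_i$ or $\bar J_i$ lies in $[\theta_{s+1},\theta_s)$. Let $\omega$ be the sum of $\bar I_i$ over borderline coordinates. Each coordinate is borderline for at most two values of $s$, so
$$
\mathbb E_s\,\omega\le2\epsilon^4. \tag{7}
$$
Fix $s$ and $\tau$. The remaining coordinates fall into three classes:

- $\mathcal C_{\mathsf B}$, where $\bar J_i\ge\theta_s$;
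- $\mathcal C_\Lambda$, where $\bar I_i\ge\theta_s$ and $\bar J_i<\theta_{s+1}$;
- those with $\bar I_i<\theta_{s+1}$.

Put $\mathcal C=\mathcal C_{\mathsf B}\cup\mathcal C_\Lambda$, so that $|\mathcal C|\le1/\theta_s$. Let $W_i$ be the change in $F(Z)$ when $Z_i$ is replaced by $\bar z_i$. By (2), $|W_i|^2\le I_i(Z)$. Lemma 5.1 then gives
$$
\mathbb E|W_i|^2\le\bar I_i,\qquad\mathbb E|W_i|^4\le\bar I_i^{\,2}. \tag{8}
$$

**Step 1: replacing local decisions by global ones.** The algorithm computes $\mathcal TA$, where $\mathcal T=\mathcal T_{|\mathcal I|}\cdots\mathcal T_1$. The operator $\mathcal T_i$ turns a function of the $i$-th label into a function of the $i$-th tag. For each setting of the other coordinates, it applies one of three maps: $\mathsf B$, $\Lambda$, or evaluation at the label in the tag. The choice depends only on the other coordinates' labels.

All three maps fix constants. On a genuine coordinate, they are nonexpansive in $L^2$, by Jensen's inequality and Lemma 4.3. On a coordinate of kind $o$, the map $\mathsf B$ is never chosen, and the other two evaluate at $(o,+)$. By Fubini's theorem, every $\mathcal T_i$ is nonexpansive in $L^2$.

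Let $\mathcal T^*$ instead use $\mathsf B$ on $\mathcal C_{\mathsf B}$, $\Lambda$ on $\mathcal C_\Lambda$, and evaluation elsewhere. Let $A'$ be the average of $A$ over the borderline labels. The exponential weights are a $1/\epsilon$-Lipschitz function of $F$. The Efron–Stein inequality and (8) give $\|A-A'\|_2\le\sqrt\omega/\epsilon$.

Put $A'_i=\mathcal T_i^*\cdots\mathcal T_1^*A'$. By nonexpansiveness,
$$
\|\mathcal TA-\mathcal T^*A\|_2\le\frac{2\sqrt\omega}\epsilon+\sum_i\|\mathcal T_iA'_{i-1}-\mathcal T_i^*A'_{i-1}\|_2 .
$$
Borderline terms vanish, because $A'_{i-1}$ does not depend on any borderline coordinate. Every other term is at most $\sqrt{2p_i}$, where $p_i$ is the probability that the two operators choose different maps.

We bound $p_i$ by Lemma 5.1 and Markov's inequality. If a global influence is at least $\theta_s$, its local version is below $\tau$ with probability at most $2\theta_s^{10}$. If a global influence equals $v<\theta_{s+1}$, its local version reaches $\tau$ with probability at most $v^3\theta_s^{-60}$. The sum above is therefore
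$$
O\big(\theta_s^4+\theta_{s+1}^{1/2}\theta_s^{-30}\big)=O(\epsilon).
$$
By (7), it suffices to prove the lemma for $\mathcal T^*A$.

**Step 2: replacing $\Lambda$ by $\mathsf B$.** Coordinates that are not genuine have constant tags. We average $f$ over them and disregard them from now on.

Let $f^\circ$ be the orthogonal projection of $f$ onto the functions that are public in every coordinate of $\mathcal C_\Lambda$. Against $f^\circ$, each $\Lambda$ can be replaced by $\mathsf B$ without changing the payoff. Indeed, Lemma 4.3 lets us take the last operation on $\mathcal C$ to be $\mathsf B$. Move this linear operation onto $f^\circ$ by its adjoint. The resulting function is still public in the other coordinates of $\mathcal C_\Lambda$, so we can repeat.

Both rules are functions of $X_{\mathcal C}$ and $L_{\mathcal I\setminus\mathcal C}$, with norm at most $1$. Their payoffs against $g=f-f^\circ$ are thus bounded by the norm of the conditional expectation of $g$. Write $g=\sum_Bg_B$ for the orthogonal Efron–Stein decomposition over sets $B$ of coordinates. Applying (4) in each coordinate gives, for every integer $k\ge1$,
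$$
\big\|\mathbb E[g\mid X_{\mathcal C},L_{\mathcal I\setminus\mathcal C}]\big\|_2^2
\le\rho^{2k}+\sum_{|B|\le k+|\mathcal C|}\|g_B\|_2^2
\le\rho^{2k}+C_1^{\,k+|\mathcal C|}\sum_{i\in\mathcal C_\Lambda}\bar J_i .
$$
For the last inequality, note that $\partial_\alpha F(\bar z)$ is the inner product of $f$ with a product of functions $\kappa\psi_j$. These functions form a basis of the mean-zero functions, and the private ones span the orthogonal complement of the public functions. Passing to orthonormal bases costs a constant $C_1$ per coordinate.

Choose $k$ with $\rho^k\le\epsilon$. The last sum is at most $\theta_{s+1}/\theta_s$. For small enough $\theta_{s+1}$, this step therefore costs $O(\epsilon)$.

**Step 3: the remaining coordinates.** The payoff is now $\mathbb E\langle A(L),f(X)\rangle$, with the ideal coupling on $\mathcal C$ and the real coupling elsewhere. We switch the remaining coordinates to the ideal coupling one at a time.

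At coordinate $i$, write $f=\mathbb E_if+f^{(i)}$, where $\mathbb E_i$ averages over $X_i$. The contribution of $\mathbb E_if$ does not change, since the law of $L_i$ does not change.

Expand $A$ to first order in $Z_i$ around $\bar z_i$. By (3), the constant and linear terms have the same inner product with $f^{(i)}$ under both couplings. The remainder is a function of $L$ of size $O(\epsilon^{-2}|W_i|^2)$. By (4) and (8), the switch costs
$$
O\big(\epsilon^{-2}\chi_i\bar I_i\big),\qquad\text{where }\chi_i^2=\sum_{B\ni i}\rho^{2|B|}\|f_B\|_2^2 .
$$
We have $\sum_i\chi_i^2\le\sup_kk\rho^{2k}=O(1)$ and $\sum_{i\notin\mathcal C}\bar I_i^{\,2}\le\theta_{s+1}+\omega^2$. By Cauchy–Schwarz, the total cost is $O(\epsilon^{-2}(\sqrt{\theta_{s+1}}+\omega))$. Its expectation is $O(\epsilon)$ by (7). Now (6) applies. ∎

### 5.3 Running the algorithm on the graph

Algorithm 1 does not need the names of the influential coordinates. It needs only their tags, their order, and their effect on $F$. A probe of bounded size can supply these.

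**Lemma 5.3.** *For every $\epsilon$ there are a probe and a randomized decoder, independent of $n$ and $f$, with the following property. Run the probe on $X\sim\nu$. For each query string $x'$, give the decoder an independent random vector of norm at most $1$ and mean $f(x')$. Its output $a\in\Delta_K$ satisfies*
$$
\mathbb E\langle a,f(X)\rangle\ge\max_k\mathbb Ef_k-O(\epsilon).
$$

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 4.1.* Use this probe in Section 4.2, with $w=\lceil\epsilon^{-2}\rceil$ and $U=\lceil4K/\epsilon^2\rceil$. Choose $n$ and $N$ as in Lemma 4.5, with $N$ also large enough that the distribution of types is within $\epsilon$ of $\nu$ in total variation.

In each trial, the learner runs the decoder on the observed rewards divided by $\sqrt K$. It uses an arbitrary action if the trial has no preceding block. It plays the average of the $U$ outputs.

Fix a reward sequence in $\{-1,1\}^{T\times K}$. For a block $B$, let $f^B(x)$ be the average of $r_t/\sqrt K$ over its rounds of type $x$. The blocks form a $w$-ary tree of depth $w$. Along a random branch, the functions $f^B$ form a martingale in the unit ball of $L^2(\nu)$. For a uniform level and a uniform block at that level, it follows that
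$$
\mathbb E\|f^B-f^{\operatorname{parent}(B)}\|_2^2\le1/w .
$$
Except with probability $1/w$, the preceding block $B^-$ exists and has the same parent. We may thus replace $f^B$ by $f^{B^-}$, in both the payoff and the benchmark, at expected cost $O(\epsilon)$.

Apply Lemma 5.3 to $f^{B^-}$. The average over blocks of $\max_k\mathbb E_\nu f^B_k$ is at least the corresponding maximum for the whole horizon. Hence the expected per-round regret on this sequence is $O(\epsilon)$.

The learner's average reward is a mean of $TU$ independent variables in $[-1,1]$, one for each trial. By Hoeffding's inequality, it falls more than $\epsilon$ below its expectation with probability at most $e^{-2KT}$. A union bound shows that, with probability at least $3/4$, the regret is $O(\epsilon)$ on all $2^{KT}$ sequences at once. Fix a graph and decoder randomness for which this event and the event of Lemma 4.5 both hold.

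For rewards in $[-1,1]^K$, let the learner play its mean action on an independent unbiased rounding of the rewards to signs. Since $t\notin N(t)$, its reward equals its expected reward on the rounded sequence. The benchmark is convex, so the same regret bound holds. Rescaling $\epsilon$ proves the theorem, and Lemma 2.3 gives its last sentence. ∎

## 6. Conclusion and Future Work

Under restricted recall, the experts problems form a strict hierarchy, and the $K$-expert problem implies exactly the linear problems over $K$-polyoids. Several questions remain.

- Our masks are periodic but not translation invariant. Does the hierarchy persist when every round sees the same set of lags?
- Our graphs are very large, and the constant $c$ is small. Can polynomially decaying regret with $K$ experts coexist with constant regret with $K+1$?
- By Theorem 3.2, $\lceil\log_2K\rceil$ steps of recall turn two experts into $K$. Does a constant number of steps suffice?

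## Appendix A. Related Work

### A.1 Bounded recall and sequence models

Lehrer and Solan (2009) construct nearly regret-free strategies with bounded recall in repeated games. Zapechelnyuk (2008) shows that better-reply strategies can fail under bounded recall. Mohri et al. (2026) study the relation between next-token prediction and regret minimization.

### A.2 Sources of the techniques

Blackwell (1953) compares statistical experiments by their value in problems with $K$ actions. It is classical that these orders depend on $K$, and Lemma 4.2 is a version of that fact. It does not itself give a recall graph, since an online adversary is not confined to a given statistical model.

Hiding a reward sequence in one coordinate of a product space follows the design of dictatorship tests. Step 3 of Lemma 5.2 is a Lindeberg argument in the style of Mossel, O'Donnell and Oleszkiewicz (2010) and Mossel (2010). Using hashing to work with influential coordinates without naming them comes from Fischer et al. (2004) and Diakonikolas et al. (2007). The bound on recursion depth under a random ordering is due to Nguyen and Onak (2008). The random block length follows Drucker (2013) and Qiao and Valiant (2019).

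## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 4.3

The vertices of the polytope $\Delta_K^{\mathcal L}$ are the rules that always choose a single expert. For each such rule $A$, apply Lemma 4.2 to the vertices $A(o,+)$, and call the resulting points $a_j(A)$. Extend each $a_j$ piecewise linearly over a triangulation of $\Delta_K^{\mathcal L}$ with no new vertices. Then extend it homogeneously to the cone over $\Delta_K^{\mathcal L}$.

These maps are Lipschitz and do not depend on $\beta$ or $\gamma$. On the whole cone,
$$
\sum_ja_j(A)\xi_j^\top=\sum_oA(o,+)c_o^\top,\qquad0\le a_j(A)\le\sum_\ell A(\ell), \tag{9}
$$
where the inequalities are coordinatewise. Both statements hold at the vertices and are preserved by nonnegative combinations.

For a rule $A$, let $m_A\in\mathbb R^K$ be the coordinatewise minimum of its values. Define
$$
\Lambda A(x)=
\begin{cases}
A(o,+)&\text{at decoy }o,\\
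m_A+a_j(A-m_A)&\text{at informative state }j,\\
\mathbb E\big[A(L)\big(1\pm Y_k/(2\beta^2)\big)\big]&\text{at axis state }\pm k .
\end{cases}
$$
These values lie in $\Delta_K$. In the third case this follows from (2) and $\mathbb EY=0$. Define the value at the blank state by requiring $\mathbb E_\pi\Lambda A=\mathbb E_\mu A$.

The entries of the blank value sum to one. To see that they are nonnegative, put $v=\sum_\ell(A(\ell)-m_A)$. At every nonblank state, $\Lambda A-m_A\le v$, and these states have total probability at most $|\mathcal S|\beta$. On the other hand, $\mathbb E_\mu A-m_A\ge v/(2|\mathcal L|)$. For small $\beta$, the blank value is therefore at least $m_A$.

Part 1 is immediate. For part 2, consider $\mathbb E_\pi[\Lambda A\,b^\top]$. The decoy and informative terms cancel, by (9) and $\sum\xi_j=\sum c_o=0$. The axis states contribute $\mathbb E[A(L)Y^\top]$, which equals $\mathbb E_\pi[\mathsf BA\,b^\top]$ by (1). The means of $\Lambda A$ and $\mathsf BA$ also agree, so part 2 follows.

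The map $\Lambda$ fixes constants. For the rest of part 3, put
$$
\delta=\mathbb E_\mu(A-A'),\qquad\eta=\|A-A'-\delta\|_{L^2(\mu)} .
$$
In what follows, implied constants do not depend on $\beta$ or $\gamma$. The lower bound on $\mu$ gives $\|A-A'-\delta\|_\infty=O(\eta)$. Hence $m_A-m_{A'}=\delta+O(\eta)$ and $(A-m_A)-(A'-m_{A'})=O(\eta)$.

It follows that $\Lambda A-\Lambda A'-\delta$ is $O(\eta)$ at every nonblank state. It has mean zero, so it is $O(\beta\eta)$ at the blank state. For small $\beta$,
$$
\|\Lambda A-\Lambda A'\|_2^2=|\delta|^2+O(\beta\eta^2)\le|\delta|^2+\eta^2=\|A-A'\|_2^2 .\qquad∎
$$

### B.2 Proof of Lemma 5.1

Let $\mathrm T_\varrho$ be the noise operator on the uniform Boolean cube, which multiplies the degree-$k$ part of a function by $\varrho^k$. We use two published inequalities.

- $\|\mathrm T_{1/\sqrt5}\,g\|_6\le\|g\|_2$ (Bonami, 1970). This extends to vector-valued $g$ by Minkowski's inequality.
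- $\mathbb E[(\mathrm T_{1/2}\,\phi)^{-1}]\le(\mathbb E\sqrt\phi)^{-2}$ for $\phi\ge0$. This is reverse hypercontractivity with exponents $1/2$ and $-1$ (Borell, 1982).

Let $g$ be the vector of first derivatives of $F$ in the variables of coordinate $i$, so that $I_i(z)=\mathbb E_\sigma|g(z+\sigma)|^2$. For $J_i$, use only the private variables; the proof is otherwise identical.

The vectors $v_j=Z_j-\bar z_j$ are independent and centered, and $\|v_j\|_1\le1/4$. Given $Z$, draw independent $\sigma'_j\in\{\pm1\}^D$ with density $1+\langle v_j,\sigma'_j\rangle$ relative to the uniform measure. Then $\sigma'$ is marginally uniform. Given $Z$, each $\sigma'_j$ has mean $v_j$ and covariance at most $I$.

Since $g$ is affine in each coordinate, two applications of Jensen's inequality, followed by Bonami's inequality, give
$$
\mathbb EI_i(Z)^3\le\mathbb E|g(\bar z+\sigma'+\sigma)|^6\le\mathbb E|g(\bar z+2\sigma)|^6\le\Big(\sum_\alpha20^{|\alpha|}|\partial_\alpha g(\bar z)|^2\Big)^3\le\bar I_i^{\,3}.
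$$

For the second bound, let $\phi(\sigma')=|g(\bar z+\sigma')|^2$. Expanding $g$ around $Z$ and using the covariance bound gives $I_i(Z)\ge\mathbb E[\phi(\sigma')\mid Z]$.

Draw $\sigma''$ in the same way as $\sigma'$, with $2v_j$ in place of $v_j$. It is also marginally uniform, and
$$
\mathbb E[\phi(\sigma')\mid Z]=\mathbb E[\mathrm T_{1/2}\,\phi(\sigma'')\mid Z].
$$
By (5), $\phi\le1$. Jensen's and Borell's inequalities now give
$$
\mathbb E[I_i(Z)^{-1}]\le(\mathbb E\sqrt\phi)^{-2}\le(\mathbb E\phi)^{-2}=I_i(\bar z)^{-2}.
$$
Finally, $20^{5/4}<49$, so Hölder's inequality and (5) give $\bar I_i\le I_i(\bar z)^{1/5}$. ∎

### B.3 Proof of Lemma 5.3

The decoder draws $s$ and $\tau$ as in Lemma 5.2. We show that it can approximate Algorithm 1, under a uniformly random ordering, to expected error $O(\epsilon)$. Put $\tau_0=\theta_S^{20}$. We choose constants $k,\eta,m,R$, in that order.

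**Recursion depth.** At any point, at most $1/\tau_0$ coordinates have influence at least $\tau$. Starting from $Z$, there are thus at most $(|\mathcal L|/\tau_0)^k$ ways to successively relabel $k$ distinct coordinates, each influential at the current point. Each such sequence is decreasing with probability $1/k!$. Choose $k$ with $(|\mathcal L|/\tau_0)^k/k!\le\epsilon$. The decoder may then give up whenever the recursion reaches depth $k$.

**The probe.** Each coordinate receives a uniform bucket $H_i\in[m]$ and a uniform sign $\zeta_i$. Its *class* consists of its bucket, tag and sign. Ordering the coordinates by bucket, with random tie-breaking, gives a uniform ordering independent of $X$ and the tags.

An *edit* $e$ assigns to each bucket a vector of the form $z(\ell)-z(\ell')$, with at most $k$ of these vectors nonzero. It defines the point
$$
z_i^e=Z_i+\zeta_i\,e(H_i).
$$
For a class $\mathfrak c$, let $I_{\mathfrak c}(z)$ be the sum of $|\partial_\alpha F(z)|^2$ over the sets $\alpha$ containing a variable of some coordinate in $\mathfrak c$. Then
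$$
I_{\mathfrak c}(z)=\tfrac12\,\mathbb E|F(z+\sigma)-F(z+\tilde\sigma)|^2,
$$
where $\tilde\sigma$ is obtained from $\sigma$ by resampling the signs in that class. Define $J_{\mathfrak c}$ in the same way, using only private variables.

For every edit $e$, the probe includes the point $z^e$. For every edit and every possible class, it includes $R$ independent pairs $(z^e+\sigma,z^e+\tilde\sigma)$ of each of the two sorts. Every point is repeated $R$ times. This is a probe in the sense of Definition 4.4.

The number of edits and classes does not depend on $n$. For large $R$, with probability at least $1-\epsilon$, sample averages therefore give all of $F(z^e)$, $I_{\mathfrak c}(z^e)$ and $J_{\mathfrak c}(z^e)$ to within $\eta$.

**The decoder.** It runs Algorithm 1 on these estimates, using classes in place of coordinates and ordering them by bucket. The class supplies the state needed in line 3. To change the label of a class with sign $\zeta$ from $\ell$ to $\ell'$, the decoder edits its bucket by $\zeta\,(z(\ell')-z(\ell))$. It then recurses on the smaller buckets.

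**Correctness.** Fix the tags. Let $\mathcal P$ be the set of points reachable from $Z$ by at most $k$ relabelings, each at a coordinate whose current influence is at least $\tau_0/2$. Let $\mathcal E$ be the set of coordinates with influence at least $\tau_0/2$ at some point of $\mathcal P$. The sizes of both sets are bounded in terms of $k$ and $\tau_0$. Neither set depends on $\tau$, the buckets or the signs.

For small $\eta$, with probability at least $1-\epsilon$ over $\tau$, no value $I_i(z)$ or $J_i(z)$ with $z\in\mathcal P$ is within $4\eta$ of $\tau$.

The following three events have probability tending to $1$ as $m\to\infty$, uniformly in $n$, $f$ and the tags.

1. *The coordinates of $\mathcal E$ lie in distinct buckets.* This holds because $|\mathcal E|$ is bounded.

2. *At each $z\in\mathcal P$, the influences in each bucket, excluding the largest, sum to at most $\eta$.* At most $m^{1/3}$ coordinates have influence at least $m^{-1/3}$. Two of them collide with probability at most $m^{-1/3}$. For the remaining coordinates, the expected sum of the squared bucket totals is at most $m^{-1}+m^{-1/3}$. Apply Markov's inequality.

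3. *For each $z\in\mathcal P$, the edit $e$ that performs its relabelings satisfies*
$$
\sum_\alpha|\partial_\alpha F(z^e)-\partial_\alpha F(z)|^2\le\eta^2 .
$$
Condition on the buckets and signs of $\mathcal E$, assuming event 1. Then $z^e$ and $z$ agree on $\mathcal E$. Elsewhere the vectors $z_i^e-z_i$ are independent and centered, with covariance at most $(k/m)I$. For $m\ge k$, Taylor expansion and (5) bound the expectation of the left side by
$$
\frac km\sum_\alpha2^{|\alpha|}|\partial_\alpha F(z)|^2\le\frac km .
$$
Apply Markov's inequality again.

Choose $m$ so that all three events hold with probability at least $1-\epsilon$. On these events, the estimate of $I_{\mathfrak c}(z^e)$ is within $4\eta$ of $\max_{i\in\mathfrak c}I_i(z)$. Sampling contributes $\eta$, event 2 contributes $\eta$, and event 3 contributes $2\eta$. The same bound holds for $J$.

The decoder therefore makes exactly the same recursive choices as Algorithm 1. Its values at the leaves differ by at most $2\eta/\epsilon$. Both $\mathsf B$ and $\Lambda$ are Lipschitz in the supremum norm, with some constant $C_2\ge1$. The outputs thus differ by at most $2C_2^k\eta/\epsilon$, which is at most $\epsilon$ for small $\eta$. The claim follows from Lemma 5.2. ∎
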